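# HOFFMAN ERROR BOUNDS ON SYMMETRIC HADAMARD MANIFOLDS: THE OPTIMAL EXPONENT AND RATES OF PROXIMAL POINT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite systems of smooth convex inequalities on a symmetric Hadamard manifold $M$, without any constraint qualification. The functions are assumed to be quadratic-like: along each geodesic, the second derivative vanishes either everywhere or nowhere. Busemann functions, squared distances, and the usual log-determinant functions have this property. We prove that every consistent system satisfies, on bounded sets, a Hölder error bound with exponent $2^{-\nu(M)}$, where $\nu(M)$ is the largest dimension of a totally geodesic product of lines and hyperbolic planes in $M$. This exponent is optimal on every such manifold. It equals $1/4$ on hyperbolic spaces of any dimension and $2^{-\lfloor 3m/2\rfloor}$ on the $m\times m$ positive definite matrices. As an application, we obtain convergence rates of an inexact proximal point algorithm for all solvable minimax problems with quadratic-like data. An example shows that, without symmetry, two Busemann inequalities may admit no Hölder error bound.

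**Key words.** error bounds, Hadamard manifolds, symmetric spaces, singularity degree, weak sharp minima, proximal point algorithms

**AMS subject classifications.** Primary, 90C25; Secondary, 49J53, 53C35

## 1. Introduction

Hyperbolic spaces and the manifold $\mathbb S^m_{++}$ of positive definite matrices carry most applications of geodesic convexity, including robust covariance estimation and operator scaling [6, 24]. Both are symmetric Hadamard manifolds. The problems posed on them are usually assembled from a short list of functions: squared distances, logarithms of determinants, and Busemann functions, which take the place of affine functions [9, 14]. We ask how well conditioned such a problem must be.

Let $f_1,\dots,f_l$ be convex functions on a Hadamard manifold $M$, and set
$$
S:=\{x\in M: f_i(x)\le 0,\ 1\le i\le l\},\qquad \operatorname{res}(x):=\max\{0,f_1(x),\dots,f_l(x)\}. \tag{1.1}
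$$
Suppose that $S\neq\emptyset$. The system has an *error bound with exponent* $\theta$ if for each bounded set $B$ there is $c>0$ such that
$$
d(x,S)\le c\,\operatorname{res}(x)^{\theta}\qquad\text{for all }x\in B. \tag{1.2}
$$

We begin with the history in linear spaces. Hoffman [12] proved that $\theta=1$ for affine functions, and Robinson [22] obtained the same exponent for convex functions under Slater's condition. Without a constraint qualification, Wang and Pang [27] found the exponent $2^{-\sigma}$ for convex quadratic functions, where $\sigma$ is a degree of singularity. The system
$$
x_1^2\le 0,\quad x_2^2\le x_1,\quad\dots,\quad x_m^2\le x_{m-1} \tag{1.3}
$$
shows that $\sigma$ can equal the dimension. Sturm [25] and Lourenço [18] developed conic versions, based on the facial reduction of Borwein and Wolkowicz [4]. Such bounds determine the speed of the proximal point algorithm [17, 20, 23].

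For a proper lower semicontinuous convex function $f$ on $M$, that algorithm takes the following form. It is Algorithm IP$_2$ of Wang, Li, López, and Yao [26] for the vector field $\partial f$, written with relative errors.

**Algorithm IP.** Start from $x_0\in\operatorname{dom}f$. At step $n$, select $\lambda_n>0$ and $\delta_n\in[0,1)$, and find $x_{n+1}$ and $u_{n+1}\in\partial f(x_{n+1})$ with
$$
\|u_{n+1}-\lambda_n\exp^{-1}_{x_{n+1}}x_n\|\le\lambda_n\delta_n\,d(x_n,x_{n+1}). \tag{1.4}
$$

It is shown in [26] that, for suitable parameters, metric subregularity gives linear convergence and a weak sharp minima-like condition gives finite termination. Weak sharp minima on manifolds are characterized in [16]. Later results on linear convergence, such as [15, 19], also take a regularity condition as a hypothesis. We are not aware of a counterpart of the theorems of Hoffman and of Wang and Pang that derives such a condition on a manifold from the form of the problem.

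The present paper supplies one, with the best possible exponent. Call a smooth convex function *quadratic-like* if its second derivative along each geodesic is either identically zero or never zero. For a symmetric Hadamard manifold $M$, let $\nu(M)$ be the largest dimension of a complete totally geodesic submanifold that is a product of lines and hyperbolic planes. Our main result (Theorems 4.3 and 4.4) is the following.

> *Every consistent finite system of quadratic-like inequalities on a symmetric Hadamard manifold $M$ has an error bound with exponent $2^{-\nu(M)}$. No larger exponent is valid for all such systems.*

The number $\nu(M)$ lies between the rank of $M$ and twice the rank. Thus a chain of degeneracies like (1.3) has at most two links in a hyperbolic space, whatever the dimension and the number of inequalities. On $\mathbb S^m_{++}$, which has dimension $m(m+1)/2$, the longest chain has exactly $\lfloor 3m/2\rfloor$ links. For nonnegative combinations of Busemann functions, the Euclidean factor of $M$ drops out of the exponent (Corollary 4.5). This recovers Hoffman's exponent $1$ in the flat case. Throughout, the constant $c$ in (1.2) depends on the system and on $B$.

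The reduction procedure that we use adapts the ideas of [4, 27]. The new point is the exact bound on its length. A curvature identity forces the gradients appearing in the procedure to commute with the directions that survive it. A special case of this identity, for a vanishing Hessian on hyperbolic space, was observed by Criscitiello and Boumal [7, Proposition 55]. We then show that each step consumes, on average, one unit of the sum of two invariants. One is the rank. The other is the a-hyperbolic rank, known from the theory of proper group actions [1, 3].

Section 2 collects the geometric background and examples of quadratic-like functions. Section 3 determines the exponent of an individual system, and section 4 determines its worst value. Section 5 treats optimization problems and Algorithm IP. Three examples close the paper.

## 2. Preliminaries

Let $M$ be a Hadamard manifold of finite positive dimension, with curvature tensor $R$ signed so that $\langle R(u,v)v,u\rangle\le0$. Each $\exp_p$ is a diffeomorphism, $\exp_p^{-1}$ is nonexpansive, and
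$$
d^2(x,p)+d^2(p,z)-2\langle\exp_p^{-1}x,\exp_p^{-1}z\rangle\le d^2(x,z). \tag{2.1}
$$
We write $\operatorname{dist}$ for the distance in a Euclidean space, such as a tangent space.

Two vectors $u,v\in T_pM$ *commute* if $\langle R(u,v)v,u\rangle=0$. The operator $R(\cdot,v)v$ is self-adjoint and semidefinite, so this is equivalent to $R(u,v)v=0$. A subspace is *abelian* if its vectors commute pairwise. A subspace $U$ is a *Lie triple system* if $R(U,U)U\subseteq U$. Tangent spaces of totally geodesic submanifolds are Lie triple systems.

We use Hoffman's theorem in the following form.

**Proposition 2.1** ([12]). *For every matrix $A$ there is $c>0$ such that $\operatorname{dist}(v,\{w:Aw\le b\})\le c\|(Av-b)_+\|$ for all $v$ and all $b$ for which the set is nonempty.*

Suppose now that $M$ is symmetric. Then $M=M'\times\mathbb R^k$, where $M'$ is of noncompact type or a point. The space $T_pM$ embeds in the Lie algebra of the isometry group, $R(u,v)w=-[[u,v],w]$, and $u,v$ commute exactly when $[u,v]=0$. If $U$ is a Lie triple system, then $\exp_pU$ is a totally geodesic symmetric Hadamard submanifold. It is flat exactly when $U$ is abelian.

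Let $G_U$ be the group generated by the operators $e^{R(u,v)}$ with $u,v\in U$. Its elements are linear isometries of $T_pM$ preserving $R$ and $U$. Let $\mathfrak a$ be a maximal abelian subspace of $U$. A nonzero $\beta\in\mathfrak a$ is a *root* if there is a unit vector $X_\beta\in U$ with
$$
R(X_\beta,a)a=-\langle\beta,a\rangle^2X_\beta\qquad\text{for all }a\in\mathfrak a .
$$
The components of $\mathfrak a\setminus\bigcup_\beta\beta^\perp$ are *chambers*. The reflections in the hyperplanes $\beta^\perp$ generate the Weyl group $W$. We need the following standard facts; see [11, Chapters V–VII], [8, Chapter 2], and [13, Chapter 1].

- **(S1)** The roots form a crystallographic, possibly nonreduced, root system. They span the orthogonal complement in $\mathfrak a$ of $\{z\in U:[z,U]=0\}$, and they exist unless $U$ is abelian. The group $G_U$ acts transitively on the set of all chambers of all maximal abelian subspaces of $U$. In particular, these subspaces have a common dimension $r(U)$, the *rank*.
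- **(S2)** Each element of $W$ is the restriction of an element of $G_U$. If an element of $G_U$ maps a subset of $\mathfrak a$ into $\mathfrak a$, then it agrees on that subset with an element of $W$.
- **(S3)** A closed chamber meets each $W$-orbit exactly once. The pointwise stabilizer in $W$ of any set is generated by the root reflections that it contains. For a chamber $\mathcal C$, there is a unique $w_0\in W$ with $w_0\mathcal C=-\mathcal C$, and $w_0^2=\mathrm{id}$.
- **(S4)** The vector $X_\beta$ is orthogonal to $\mathfrak a$ and commutes with $\mathfrak a\cap\beta^\perp$. The plane spanned by $\beta$ and $X_\beta$ is tangent to a totally geodesic hyperbolic plane. If neither of $\beta\pm\beta'$ is a root or zero, then $X_\beta$ and $X_{\beta'}$ are orthogonal and commute.

Here a hyperbolic plane may have any constant negative curvature.

The *Busemann function* of a unit vector $u\in T_pM$ is
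$$
b_u(x):=\lim_{t\to\infty}\big(d(x,\exp_ptu)-t\big).
$$
It is convex. Up to an additive constant, it is also the Busemann function of a unit vector at any other point. For symmetric $M$ it is smooth, and its description by stable Jacobi fields [10] gives
$$
b_u(p)=0,\qquad\nabla b_u(p)=-u,\qquad\nabla^2b_u(p)=\big(-R(\cdot,u)u\big)^{1/2}. \tag{2.2}
$$

We return to an arbitrary Hadamard manifold. For a smooth convex function $f:M\to\mathbb R$ and a point $p$, put
$$
D_f(v):=f(\exp_pv)-f(p)-\langle\nabla f(p),v\rangle\ \ge 0\qquad(v\in T_pM).
$$

**Definition 2.2.** *A smooth convex function $f:M\to\mathbb R$ is*

(a) *quadratic-like if, for every geodesic $\gamma:\mathbb R\to M$, the function $(f\circ\gamma)''$ is identically zero or has no zero;*

(b) *of type $q\ge2$ at $p$ if $D_f$ vanishes on a linear subspace $E$ and, for some $c>0$, satisfies $D_f(v)\ge c\operatorname{dist}(v,E)^q$ near $0$.*

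Suppose that (b) holds. Convexity gives $D_f(tv)\le tD_f(v)$ for $t\in[0,1]$, so the lower bound extends to every bounded set. The differential of $D_f$ vanishes on $E$, because $D_f$ is minimal there. Hence, on each bounded set,
$$
c\operatorname{dist}(v,E)^q\le D_f(v)\le c'\operatorname{dist}(v,E)^2 \tag{2.3}
$$
for some $c,c'>0$. In particular, $E$ is the zero set of $D_f$.

**Lemma 2.3.** *Let $f$ be smooth and convex. If $t\mapsto f(\exp_ptv)$ is affine, then $v$ commutes with $\nabla f(p)$.*

*Proof.* Let $H:=\nabla^2f$, regarded as a field of positive semidefinite operators, and let $\gamma(t):=\exp_ptv$. Then $H\gamma'=0$ along $\gamma$, so $(\nabla_vH)v=0$.

Given $w\in T_pM$, let $V$ be the parallel field extending $v$ along $t\mapsto\exp_ptw$. The nonnegative function $\langle HV,V\rangle$ vanishes at $t=0$. Hence $\langle(\nabla_wH)v,v\rangle=0$. By the Ricci identity and the symmetry of $\nabla_vH$,
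$$
\langle R(w,v)\nabla f(p),v\rangle=\langle(\nabla_wH)v,v\rangle-\langle(\nabla_vH)w,v\rangle=0 .
$$
Take $w=\nabla f(p)$. $\square$

**Proposition 2.4.** (i) *The class of quadratic-like functions contains the constants. It is closed under nonnegative linear combinations and under the operations $f\mapsto e^f$ and $(f_j)\mapsto\ln\sum_je^{f_j}$, for finite families.*

(ii) *If $M$ is symmetric, then Busemann functions are quadratic-like. So are the functions $d^2(\cdot,N)$, where $N$ is a complete connected totally geodesic submanifold, possibly a point.*

(iii) *On $\mathbb S^m_{++}$ with the metric $\operatorname{Tr}(X^{-1}UX^{-1}V)$, the functions*
$$
\pm\ln\det X,\quad \operatorname{Tr}(BX^{\pm1}),\quad \ln\det\Big(B+\sum_jB_j^TXB_j\Big)
$$
*are quadratic-like, provided that $B$ is positive semidefinite and the last determinant is nonzero.*

*Proof.* (i) Write $\varphi_j=f_j\circ\gamma$. The assertion about linear combinations is immediate. The second derivative of $e^{\varphi}$ is $e^\varphi(\varphi''+\varphi'^2)$. If this vanishes somewhere, then $\varphi$ is constant.

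The second derivative of $\ln\sum e^{\varphi_j}$ is the mean of the $\varphi_j''$ plus the variance of the $\varphi_j'$, with weights proportional to $e^{\varphi_j}$. If it vanishes somewhere, then all $\varphi_j$ are affine with a common slope, and $\ln\sum e^{\varphi_j}$ is affine.

(ii) If $\nabla^2b_u(p)v=0$, then $u$ and $v$ commute by (2.2). They are therefore tangent to a flat, on which $b_u$ is affine. The base point $p$ is arbitrary, so $b_u$ is quadratic-like.

The projection $P$ onto $N$ is smooth, and $d^2(\cdot,N)$ is smooth and convex. Given a geodesic $\gamma$, let $\eta:[0,1]\to M$ be the geodesic from $\gamma(0)$ to $P\gamma(0)$. Let $J$ be the Jacobi field along $\eta$ with end values $\gamma'(0)$ and $(P\gamma)'(0)$. Since $N$ is totally geodesic and $\eta'(1)$ is normal to $N$, the second variation formula has no boundary terms:
$$
\frac{d^2}{dt^2}\Big|_{t=0}d^2(\gamma(t),N)=2\int_0^1\big(\|J'\|^2-\langle R(J,\eta')\eta',J\rangle\big).
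$$
If this is zero, then $J$ is parallel and $\gamma'(0)$ commutes with $\eta'(0)$. Thus $\gamma$ and the geodesic of $N$ with initial velocity $J(1)$ run parallel in a flat. The convex function $d^2(\gamma(\cdot),N)$ is then bounded, hence constant.

(iii) Geodesics have the form $X(t)=Q\operatorname{diag}(e^{ta_1},\dots,e^{ta_m})Q^T$. Along them, $\ln\det X$ is affine, and the traces are nonnegative combinations of exponentials. By the Cauchy–Binet formula, so is the last determinant. Now argue as in (i). $\square$

**Proposition 2.5.** (i) *A quadratic-like function has type $2$ at every point.*

(ii) *If $M$ is symmetric, then a real-analytic convex function has some finite type at each point.*

*Proof.* (i) Let $E:=\ker\nabla^2f(p)$. Then $D_f=0$ on $E$. The Hessian of $D_f$ at $0$ is $\nabla^2f(p)$, which is positive definite on $E^\perp$. Apply Taylor's formula in the directions of $E^\perp$ at points of $E$ near $0$.

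(ii) Let $g:=\nabla f(p)$ and $F:=f+\|g\|b_{g/\|g\|}$, with $F:=f$ if $g=0$. Then $p$ minimizes $F$. If $F$ is constant on a segment, both summands are affine on that segment, and hence on the whole geodesic. So the closed convex set $\operatorname{argmin}F$ contains the complete geodesic through any two of its points.

Consequently $E:=\exp_p^{-1}(\operatorname{argmin}F)$ is closed and invariant under real scalars. It is also closed under addition. Indeed, if $z_t$ is the midpoint of $\exp_ptu$ and $\exp_ptv$, then $t^{-1}\exp_p^{-1}z_t\to(u+v)/2$ as $t\to0$.

Since $0\le D_f\le D_F$, we have $D_f=0$ on $E$. Conversely, let $D_f(v)=0$. By convexity and analyticity, $f$ is affine along $t\mapsto\exp_ptv$. Lemma 2.3 shows that $v$ commutes with $g$, so $D_F(v)=0$. The zero set of the analytic function $D_f$ is therefore the subspace $E$. By Łojasiewicz's inequality [2, section 6], a nonnegative analytic function locally dominates a multiple of a power of the distance to its zero set. This proves (ii). $\square$

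## 3. Singularity degree and error bounds

In this section $M$ is any Hadamard manifold, the functions in (1.1) are smooth and convex, and $S\ne\emptyset$.

Let $I$ be the set of indices $i$ for which $f_i$ vanishes identically on $S$. By taking successive midpoints of suitable points of $S$, we find $p\in S$ with
$$
f_i(p)<0\qquad\text{for all }i\notin I. \tag{3.1}
$$
Fix such a point, and assume that every $f_i$ with $i\in I$ has type $q$ at $p$. For these indices write $g_i:=\nabla f_i(p)$ and $D_i:=D_{f_i}$, and let $E_i$ be the zero set of $D_i$. Thus
$$
f_i(\exp_pv)=\langle g_i,v\rangle+D_i(v)\qquad(i\in I). \tag{3.2}
$$

Starting from $I_{-1}:=\emptyset$, define for $k=0,1,\dots$
$$
\begin{aligned}
U_k&:=\bigcap_{i\in I_{k-1}}(E_i\cap g_i^\perp),\\
K_k&:=\{v\in U_k:\langle g_i,v\rangle\le0\text{ for all }i\in I\},\\
I_k&:=\{i\in I: g_i\perp K_k\}.
\end{aligned} \tag{3.3}
$$
An empty intersection means $T_pM$. By induction, the subspaces $U_k$ and the polyhedral cones $K_k$ decrease, and the sets $I_k$ increase. Moreover,
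$$
K_{k+1}\ne K_k\quad\Longrightarrow\quad I_k\neq I_{k-1}. \tag{3.4}
$$

**Definition 3.1.** *The singularity degree of the system at $p$ is the least $\sigma\ge0$ with $K_{\sigma+1}=K_\sigma$.*

By (3.4), $\sigma\le l$. Adding one suitable vector of $K_k$ for each index in $I\setminus I_k$, we obtain
$$
w_k\in K_k\quad\text{with}\quad\langle g_i,w_k\rangle<0\ \text{ for all }i\in I\setminus I_k. \tag{3.5}
$$

**Lemma 3.2.** (i) *We have $I_\sigma=I$, and $L:=K_\sigma$ is a linear subspace. Every $f_i$ with $i\in I$ vanishes on $\exp_pL$.*

(ii) *Every $U_k$ is a Lie triple system.*

(iii) *For $1\le k\le\sigma-1$, there is a nonzero $h_k\in U_{k-1}$ that is orthogonal to $U_k$ and commutes with every vector of $U_{k+1}$.*

*Proof.* (i) We have $w_\sigma\in K_{\sigma+1}\subseteq U_{\sigma+1}$, so $f_i(\exp_ptw_\sigma)=0$ for $i\in I_\sigma$. By (3.1) and (3.5), all the other functions are negative at this point when $t>0$ is small. The point thus belongs to $S$, and the definition of $I$ forces $I_\sigma=I$. It follows that $K_{\sigma+1}=U_{\sigma+1}$, which proves (i).

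(ii) For $j\in I_k$, the vector $-g_j$ lies in the polar cone of $K_k$. By Farkas' lemma, some nonnegative combination of the $g_i$, with positive coefficient of $g_j$, is orthogonal to $U_k$. Pairing it with $w_k$ shows that it involves only indices in $I_k$. Summing over $j\in I_k$, we obtain
$$
g:=\sum_{i\in I_k}\mu_ig_i\perp U_k,\qquad\text{with all }\mu_i>0. \tag{3.6}
$$

We claim that
$$
\exp_pU_k=\{x:f_i(x)\le0\text{ for all }i\in I_{k-1}\}.
$$
The inclusion from left to right and the case $k=0$ are clear. Assume the claim for $k$, and suppose that $f_i(\exp_pv)\le0$ for all $i\in I_k$. Then $v\in U_k$, so (3.2) and (3.6) give
$$
0\ge\sum_{i\in I_k}\mu_if_i(\exp_pv)=\sum_{i\in I_k}\mu_iD_i(v)\ge0 .
$$
Every term in both sums is zero. Hence $v\in U_{k+1}$, and the claim follows.

The submanifold $\exp_pU_k$ is therefore convex, and so totally geodesic. This proves (ii).

(iii) Let $h_k$ be the orthogonal projection onto $U_{k-1}$ of the vector $g$ in (3.6). Then $h_k\perp U_k$. Since $I_k\ne I_{k-1}$ by (3.4), we have $\langle g,w_{k-1}\rangle<0$. Thus $h_k\ne0$.

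Let $v\in U_{k+1}$. Lemma 2.3 gives $R(g_i,v)v=0$ for all $i\in I_k$, so $R(g,v)v=0$. By (ii), the self-adjoint operator $R(\cdot,v)v$ preserves $U_{k-1}$. It therefore commutes with the projection onto $U_{k-1}$, and $R(h_k,v)v=0$. $\square$

**Theorem 3.3.** *Under the assumptions of this section, the following hold.*

(i) *The system has an error bound with exponent $q^{-\sigma}$.*

(ii) *If $\sigma\ge1$, there are $c>0$ and points $x(t)\to p$ such that, as $t\downarrow0$,*
$$
d(x(t),S)\ge ct\qquad\text{and}\qquad\operatorname{res}(x(t))=O\big(t^{2^\sigma}\big). \tag{3.7}
$$

*Proof.* (i) Let $x=\exp_pv$ range over a bounded set, and put $\varepsilon:=\operatorname{res}(x)$. We may assume that $\varepsilon\le1$. We first show that
$$
\operatorname{dist}(v,K_k)=O\big(\varepsilon^{q^{-k}}\big)\qquad(0\le k\le\sigma). \tag{3.8}
$$
By (3.2), $\langle g_i,v\rangle\le\varepsilon$ for $i\in I$. Proposition 2.1 gives the case $k=0$.

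Suppose that (3.8) holds for $k$, and let $i\in I_k$. Since $g_i\perp K_k$, we have $|\langle g_i,v\rangle|=O(\varepsilon^{q^{-k}})$. Then (3.2) gives the same bound for $D_i(v)$, and (2.3) gives $\operatorname{dist}(v,E_i)=O(\varepsilon^{q^{-k-1}})$. All the linear conditions defining $K_{k+1}$ thus hold at $v$ up to $O(\varepsilon^{q^{-k-1}})$. Proposition 2.1 completes the induction.

Let $w$ be the projection of $v$ onto $L$. By Lemma 3.2(i), $f_i(\exp_ptw)=0$ for all $t$ and all $i\in I$. If there are no other indices, then $\exp_pw\in S$, and (3.8) finishes the proof.

Otherwise let $b:=\min_{i\notin I}(-f_i(p))>0$. By (3.8) and local Lipschitz continuity, $\eta:=\operatorname{res}(\exp_pw)=O(\varepsilon^{q^{-\sigma}})$. Convexity shows that
$$
\exp_p\Big(\frac{b}{b+\eta}\,w\Big)\in S .
$$
This point is at distance $O(\varepsilon^{q^{-\sigma}})$ from $x$.

(ii) We may assume that $w_{\sigma-1}\notin L$, after adding a vector of $K_{\sigma-1}\setminus L$ if necessary. Set
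$$
v(t):=\sum_{k=0}^{\sigma-1}c_k\,t^{2^{\sigma-1-k}}w_k,\qquad x(t):=\exp_pv(t),
$$
where $c_{\sigma-1}=1$ and the other $c_k>0$ are chosen below. Taking $\varepsilon=0$ in (3.8) shows that $\exp_p^{-1}S\subseteq L$. Hence $d(x(t),S)\ge\operatorname{dist}(v(t),L)\ge ct$ for small $t$.

The functions $f_i$ with $i\notin I$ are negative near $p$. Let $i\in I_k\setminus I_{k-1}$, where $0\le k\le\sigma$. All the numbers $\langle g_i,w_j\rangle$ are nonpositive. If $k=\sigma$, then (3.5) gives $f_i(x(t))<0$ for small $t$.

If $k<\sigma$, then $w_j\in E_i$ for $j>k$, so (2.3) yields
$$
D_i(v(t))\le\big(c'c_k^2\|w_k\|^2+o(1)\big)\,t^{2^{\sigma-k}} .
$$
For $k=0$, this gives $f_i(x(t))\le O(t^{2^\sigma})$. For $1\le k<\sigma$, we also have
$$
\langle g_i,v(t)\rangle\le c_{k-1}\langle g_i,w_{k-1}\rangle\,t^{2^{\sigma-k}},\qquad \langle g_i,w_{k-1}\rangle<0 .
$$
Choosing $c_{\sigma-2},\dots,c_0$ successively large enough makes all these $f_i(x(t))$ negative for small $t$. This proves (3.7). $\square$

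**Corollary 3.4.** *If the functions are quadratic-like and $\emptyset\neq S\ne M$, then $2^{-\sigma}$ is the largest exponent for which the system has an error bound. In particular, $\sigma$ does not depend on the point $p$ in (3.1).*

*Proof.* Apply Proposition 2.5(i) and Theorem 3.3. Exponents greater than $1$ are impossible, because $\operatorname{res}$ is locally Lipschitz and vanishes on $S$. $\square$

If $S=M$, then $\sigma=0$ by Theorem 3.3(ii).

*Remark 3.1.* If $\sigma\ge3$, then $U_2\neq\{0\}$, and $h_1$ spans a plane of zero curvature with any nonzero vector of $U_2$. Hence consistent quadratic-like systems have an error bound with exponent $1/4$ on every negatively curved Hadamard manifold, symmetric or not.

## 4. The optimal exponent

From now on, except in Example 6.3, $M$ is symmetric.

Let $U\subseteq T_pM$ be a Lie triple system. Call an abelian subspace of $U$ *reversible* if some element of $G_U$ acts on it as $-\mathrm{id}$. Let $s(U)$ be the largest dimension of a reversible subspace, and put
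$$
\nu(U):=r(U)+s(U).
$$
If $U'\subseteq U$, then $G_{U'}\subseteq G_U$. Thus $r$ and $s$ are both monotone under inclusion. The first lemma identifies $s$ with the a-hyperbolic rank of [3], and $\nu(T_pM)$ with the number $\nu(M)$ of the introduction. Its ingredients are classical.

**Lemma 4.1.** *Let $\mathfrak a$ be a maximal abelian subspace of $T_pM$, and write $r=r(T_pM)$ and $s=s(T_pM)$.*

(i) *We have $s=\dim\ker(w_0+\mathrm{id})$.*

(ii) *There are orthogonal roots $\beta_1,\dots,\beta_s$ such that no $\beta_i\pm\beta_j$ with $i\ne j$ is a root.*

(iii) *We have $r+s=\nu(M)$.*

*Proof.* (i) The elements $w_0$ for different chambers are conjugate, so the dimension in question is well defined. By (S2), $\ker(w_0+\mathrm{id})$ is reversible.

Conversely, let $\mathfrak b$ be reversible. By (S1) and (S2), we may assume that $\mathfrak b\subseteq\mathfrak a$ and that some $w\in W$ equals $-\mathrm{id}$ on $\mathfrak b$. Choose $z\in\mathfrak b$ such that every root orthogonal to $z$ is orthogonal to $\mathfrak b$. Take $w_0$ for a chamber $\mathcal C$ whose closure contains $z$. Then $w_0wz=-w_0z\in\overline{\mathcal C}$, so $w_0wz=z$ by (S3). Again by (S3), $w_0w$ fixes $\mathfrak b$ pointwise. Hence $\mathfrak b\subseteq\ker(w_0+\mathrm{id})$.

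(ii) Let $w\in W$ be an involution with $(-1)$-eigenspace $\mathfrak b\neq\{0\}$. It fixes $\mathfrak a\cap\mathfrak b^\perp$, so by (S3) some root $\beta$ lies in $\mathfrak b$. Composing $w$ with the reflection in $\beta^\perp$ gives an involution with $(-1)$-eigenspace $\mathfrak b\cap\beta^\perp$. By induction, $\ker(w_0+\mathrm{id})$ has an orthogonal basis of roots.

Choose such a basis with $\sum\|\beta_i\|^2$ maximal. If one of $\beta_i\pm\beta_j$ were a root, both would be, by reflection. The Cartan integer $2\|\beta_i\|^2/(\|\beta_i\|^2+\|\beta_j\|^2)$ would then equal $1$. Thus $\beta_i\pm\beta_j$ would be orthogonal roots longer than $\beta_i$ and $\beta_j$, contradicting maximality.

(iii) By (S4), the subspace $\mathfrak a+\operatorname{span}\{X_{\beta_1},\dots,X_{\beta_s}\}$ is tangent to a totally geodesic product of $s$ hyperbolic planes and $r-s$ lines. Its dimension is $r+s$.

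Conversely, let $U$ be tangent to a totally geodesic product of $j$ hyperbolic planes and $k$ lines. By homogeneity we may assume that $U\subseteq T_pM$. Then $r(U)=j+k$ and $s(U)=j$. Monotonicity gives $2j+k\le r+s$. $\square$

A proper inclusion of Lie triple systems can leave both $r$ and $s$ unchanged, as for $\mathbb H^2\subset\mathbb H^3$. The next lemma is the key step. It shows that when one step of (3.3) preserves the rank, that step and the next together lower both invariants.

**Lemma 4.2.** *Let $U''\subseteq U'\subseteq U$ be Lie triple systems with $r(U')=r(U)$. Suppose that a nonzero $h\in U$ is orthogonal to $U'$ and commutes with $U''$. Then*
$$
r(U)\ge r(U'')+1\qquad\text{and}\qquad s(U)\ge s(U'')+1 .
$$

*Proof.* Adjoining $h$ to a maximal abelian subspace of $U''$ proves the first inequality.

Choose an abelian subspace $\mathfrak b\subseteq U''$ of dimension $s(U'')$, and $\phi\in G_{U''}$ with $\phi=-\mathrm{id}$ on $\mathfrak b$. Put
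$$
Z:=\{z\in U:[z,\mathfrak b]=0\}.
$$
By the Jacobi identity, $Z$ is a Lie triple system, and $G_Z$ fixes $\mathfrak b$ pointwise. Also $\phi Z=Z$ and $h\in Z$.

The system $Z$ is not abelian. To see this, extend $\mathfrak b$ to a maximal abelian subspace $\mathfrak a'$ of $U'$. Then $Z$ contains $\mathfrak a'\oplus\mathbb Rh$, whose dimension is $r(U)+1$.

So $Z$ has roots. For a chamber $\mathcal C$ of $Z$, let $\rho(\mathcal C)$ be the sum of the roots that are positive on $\mathcal C$. This is a nonzero vector of $Z$, and it is orthogonal to $\mathfrak b$ by (S1). Roots and chambers are defined by the metric and $R$ alone. Therefore $\rho(\chi\mathcal C)=\chi\rho(\mathcal C)$ for every linear isometry $\chi$ of $Z$ that preserves $R$.

Fix $\mathcal C$. The map $-\phi$ is such an isometry, so $-\phi\mathcal C$ is a chamber of $Z$. By (S1), there is $\psi\in G_Z$ with $-\psi\phi\,\mathcal C=\mathcal C$. Hence
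$$
\psi\phi\,\rho(\mathcal C)=-\rho(\mathcal C).
$$
Since $\psi$ fixes $\mathfrak b$, the element $\psi\phi\in G_U$ acts as $-\mathrm{id}$ on the abelian subspace $\mathfrak b\oplus\mathbb R\rho(\mathcal C)$. This proves the second inequality. $\square$

**Theorem 4.3.** *Let $M$ be a symmetric Hadamard manifold. Consider a consistent system (1.1) of smooth convex functions that have type $q$ at a point $p\in S$ satisfying (3.1). Then*
$$
\sigma\le\nu(M),
$$
*and the system has an error bound with exponent $q^{-\nu(M)}$. In particular, every consistent quadratic-like system has an error bound with exponent $2^{-\nu(M)}$.*

*Proof.* By Lemma 3.2(ii), the numbers $\nu(U_k)$ are defined. We prove by descending induction that
$$
\nu(U_k)\ge\sigma-k\qquad(0\le k\le\sigma). \tag{4.1}
$$
The case $k=\sigma$ is trivial. If $\sigma\geq1$, then $K_{\sigma-1}\neq K_\sigma$, so $U_{\sigma-1}\neq\{0\}$. This gives the case $k=\sigma-1$.

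Let $1\le k\le\sigma-1$, and assume (4.1) for $k$ and $k+1$. If $r(U_{k-1})>r(U_k)$, then the monotonicity of $s$ gives
$$
\nu(U_{k-1})\ge\nu(U_k)+1\ge\sigma-k+1 .
$$
If the ranks are equal, Lemma 3.2(iii) allows us to apply Lemma 4.2 to $U_{k+1}\subseteq U_k\subseteq U_{k-1}$. Then
$$
\nu(U_{k-1})\ge\nu(U_{k+1})+2\ge\sigma-k+1 .
$$
This proves (4.1). Take $k=0$, and apply Lemma 4.1(iii), Theorem 3.3(i), and Proposition 2.5(i). $\square$

By Proposition 2.5(ii), the bound $\sigma\le\nu(M)$ holds for every consistent finite system of real-analytic convex inequalities. We do not claim that the exponent $q^{-\nu(M)}$ is optimal when $q>2$. For $q=2$ it is, as we show next.

A *Busemann sum* is a constant plus a nonnegative linear combination of finitely many Busemann functions.

**Theorem 4.4.** *Let $M$ be a symmetric Hadamard manifold, and let $1\le l\le\nu(M)$. There is a consistent system of $l$ quadratic-like inequalities, with $f_1\ge0$, whose singularity degree is $l$. Its largest error bound exponent is $2^{-l}$. If $M$ has no Euclidean factor, all the functions can be taken to be Busemann sums.*

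*Proof.* Take $\beta_1,\dots,\beta_s$ from Lemma 4.1, and write $\nu=r+s$. Put
$$
e_{2j-1}:=X_{\beta_j},\qquad e_{2j}:=\beta_j/\|\beta_j\|\qquad(1\le j\le s).
$$
Let $e_{2s+1},\dots,e_\nu$ be an orthonormal basis of $\mathfrak a\cap\{\beta_1,\dots,\beta_s\}^\perp$. By (S4), the vectors $e_1,\dots,e_\nu$ are orthonormal. They commute pairwise, except for the pairs $e_{2j-1},e_{2j}$ with $j\le s$. Hence
$$
V_k:=\operatorname{span}\{e_{k+1},\dots,e_\nu\}
$$
is a Lie triple system, and $e_{k-1}$ commutes with $V_k$ for $k\ge2$.

We use nonnegative quadratic-like functions $\varphi_k$ with two properties:

(a) $\varphi_k=0$ on $\exp_pV_k$;

(b) if $\varphi_k(\exp_pv)=0$ and $v\perp e_1,\dots,e_{k-1}$, then $v\perp e_k$.

The choice $\varphi_k:=d^2(\cdot,\exp_pV_k)$ always works.

If $M$ has no Euclidean factor, there is a second choice. Extend $\beta_1,\dots,\beta_s$ to a basis $\beta_1,\dots,\beta_r$ of $\mathfrak a$ consisting of roots. For $s<j\le r$, take $e_{s+j}$ to be the $j$th Gram–Schmidt vector of this basis. Define
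$$
u_{2j-1}:=e_{2j},\quad u_{2j}:=e_{2j-1}\quad(j\le s),\qquad u_{s+j}:=X_{\beta_j}\quad(s<j\le r),
$$
and let $\varphi_k:=b_{u_k}+b_{-u_k}$. By (2.2) and Proposition 2.4, $\varphi_k\ge0$, and $\varphi_k(\exp_pv)=0$ exactly when $v$ commutes with $u_k$. Property (a) follows from (S4).

A vector commuting with $u_k$ is orthogonal to the range of $R(\cdot,u_k)u_k$. By (S4), that range contains $e_k$ when $k\le2s$. When $k=s+j>2s$, it contains $\beta_j$, and $e_k\in\operatorname{span}\{\beta_j,e_1,\dots,e_{k-1}\}$. So (b) holds in both cases.

With either choice, set
$$
f_1:=\varphi_1,\qquad f_k:=\varphi_k+b_{e_{k-1}}\quad(2\le k\le l).
$$
Then $p\in S$. We have $b_{e_{k-1}}(\exp_pv)\ge-\langle e_{k-1},v\rangle$. Induction using (b) therefore shows that $\exp_p^{-1}S$ is orthogonal to $e_1,\dots,e_l$.

Let $v(t):=\sum_{k=1}^lc_kt^{2^{l-k}}e_k$, with $c_l=1$ and $t>0$. Since $\exp_p^{-1}$ is nonexpansive, $d(\exp_pv(t),S)\ge t$. Each $D_{f_k}$ vanishes on $V_k$. By (2.3),
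$$
f_1(\exp_pv(t))=O\big(t^{2^l}\big),\qquad f_k(\exp_pv(t))\le\big(-c_{k-1}+c'c_k^2+o(1)\big)t^{2^{l-k+1}}\quad(k\ge2).
$$
Choose $c_{k-1}>c'c_k^2$ for $k=l,\dots,2$. Then the residual is $O(t^{2^l})$, and Theorem 3.3(i) forces $\sigma\ge l$. Since always $\sigma\le l$, equality holds. Corollary 3.4 gives the exponent. $\square$

On a Euclidean space, the Busemann sums are exactly the affine functions. The following corollary is thus the direct counterpart of Hoffman's theorem.

**Corollary 4.5.** *Let $M=M'\times\mathbb R^k$, where $M'$ is a symmetric space of noncompact type or a point. Put $\nu(M')=0$ in the latter case. Every consistent finite system of inequalities given by Busemann sums on $M$ has an error bound with exponent $2^{-\nu(M')}$. No larger exponent is valid for all such systems.*

*Proof.* If $M'$ is a point, use Proposition 2.1 and Corollary 3.4. Otherwise write
$$
f_i(x,y)=\varphi_i(x)+\langle a_i,y\rangle,
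$$
where the $\varphi_i$ are Busemann sums on $M'$. Let $\mu^1,\dots,\mu^N$ generate the polyhedral cone $\{\mu\ge0:\sum_i\mu_ia_i=0\}$. By Farkas' lemma, the projection $S'$ of $S$ onto $M'$ is defined by the inequalities $\sum_i\mu_i^j\varphi_i\le0$, $1\le j\le N$.

Let $(x,y)$ range over a bounded set, with residual $\varepsilon\le1$. The projected system has residual $O(\varepsilon)$ at $x$. Theorem 4.3 gives $x'\in S'$ with $d(x,x')=O(\varepsilon^{\theta})$, where $\theta=2^{-\nu(M')}$.

The linear system $\langle a_i,\cdot\rangle\le-\varphi_i(x')$ is consistent, and $y$ violates it by $O(\varepsilon^\theta)$. Proposition 2.1 gives $(x',y')\in S$ with $\|y-y'\|=O(\varepsilon^\theta)$.

For optimality, regard the Busemann system of Theorem 4.4 on $M'$, with $l=\nu(M')$, as a system on $M$. $\square$

*Remark 4.1.* By Lemma 4.1, $\nu$ is additive over products. For an irreducible root system, $w_0=-\mathrm{id}$ except in types $A_r$ ($r\geq2$), $D_r$ ($r$ odd), and $E_6$. In these types, $-w_0$ is the nontrivial automorphism of the Dynkin diagram [5], and $s$ is its number of orbits on the simple roots. This gives Table 1.

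**Table 1.** *The largest singularity degree.*

| Manifold $M$ | $\nu(M)$ |
|---|---|
| $\mathbb R^m$ | $m$ |
| Real, complex, quaternionic, or octonionic hyperbolic space | $2$ |
| $\mathbb S^m_{++}$ | $\lfloor3m/2\rfloor$ |
| Irreducible, roots of type $A_r$ | $r+\lceil r/2\rceil$ |
| Irreducible, roots of type $D_r$ with $r$ odd | $2r-1$ |
| Irreducible, roots of type $E_6$ | $10$ |
| Any other irreducible space of noncompact type and rank $r$ | $2r$ |

## 5. Applications

Let $f_1,\dots,f_l$ be quadratic-like functions on a symmetric Hadamard manifold $M$, and let $1\le l_0\le l$. Consider the problem
$$
\min_{x\in C}\ \max_{1\le i\le l_0}f_i(x),\qquad C:=\{x:f_i(x)\le0,\ l_0<i\le l\}. \tag{5.1}
$$
Let $f$ equal the objective on $C$ and $+\infty$ elsewhere. We assume that the solution set $S$ is nonempty, and denote the optimal value by $f^*$. Then $S$ is defined by the quadratic-like system
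$$
f_i-f^*\le0\quad(i\le l_0),\qquad f_i\le0\quad(i>l_0). \tag{5.2}
$$
Let $\sigma$ be its singularity degree. By Theorem 4.3, $\sigma\le\min\{l,\nu(M)\}$.

### 5.1. Weak sharp minima and metric subregularity

**Corollary 5.1.** *For problem (5.1) and each bounded set $B$, there is $\alpha>0$ such that, for all $x\in B\setminus S$,*
$$
f(x)-f^*\ge\alpha\,d(x,S)^{2^\sigma}\qquad\text{and}\qquad \operatorname{dist}(0,\partial f(x))\ge\alpha\,d(x,S)^{2^\sigma-1}. \tag{5.3}
$$
*If $C=M$ and $S\ne M$, then the order $2^\sigma$ in the first inequality cannot be lowered.*

*Proof.* On $C$, the residual of (5.2) equals $f-f^*$. Theorem 3.3 and Corollary 3.4 give the first inequality and its optimality. The second follows because $f(x)-f^*\le\|u\|\,d(x,S)$ for each $u\in\partial f(x)$. $\square$

Thus, when $C=M$, the weak sharp minima of orders $1$ and $2$ assumed in [26, section 5] correspond exactly to $\sigma=0$ and $\sigma\le1$.

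### 5.2. Rates of convergence

Given (5.3), the first two cases below are of the kind established in [26]. The third uses the standard recursion for Hölder growth; compare [17, 20].

**Theorem 5.2.** *Let $\{x_n\}$ be generated by Algorithm IP for problem (5.1), with $\sup_n\lambda_n<\infty$ and $\sum_n\delta_n^2<\infty$. Then $\{x_n\}$ converges to a point $\bar x\in S$, and the following hold.*

(i) *If $\sigma=0$, then $x_n=\bar x$ for all large $n$.*

(ii) *If $\sigma=1$, then $d(x_n,\bar x)=O(\tau^n)$ for some $\tau\in(0,1)$.*

(iii) *If $\sigma\ge2$, then $d(x_n,\bar x)=O\big(n^{-1/(2^\sigma-2)}\big)$.*

*Proof.* Let $z\in S$ and $\ell_n:=d(x_n,x_{n+1})$. By (2.1), (1.4), and the subgradient inequality,
$$
d^2(x_{n+1},z)+\ell_n^2-d^2(x_n,z)\le-\frac2{\lambda_n}\big(f(x_{n+1})-f^*\big)+2\delta_n\ell_n\,d(x_{n+1},z).
$$
The last term is at most $\ell_n^2+\delta_n^2d^2(x_{n+1},z)$. Hence
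$$
(1-\delta_n^2)\,d^2(x_{n+1},z)+\frac2{\lambda_n}\big(f(x_{n+1})-f^*\big)\le d^2(x_n,z). \tag{5.4}
$$
The products $\pi_n:=\prod_{j<n}(1-\delta_j^2)$ decrease to some $\pi_\infty>0$. By (5.4), the sequence is bounded. Taking $z$ nearest to $x_n$, we also get
$$
d(x_j,x_n)\le(1+\pi_\infty^{-1/2})\,d(x_n,S)\qquad(j\ge n). \tag{5.5}
$$

Put $y_n:=\pi_nd^2(x_n,S)$. From (5.3) and (5.4), there is $c>0$ with
$$
y_{n+1}+c\,y_{n+1}^{2^{\sigma-1}}\le y_n. \tag{5.6}
$$
Thus $y_n\to0$. By (5.5), $x_n$ converges to some $\bar x\in S$, and $d(x_n,\bar x)=O(\sqrt{y_n})$.

If $\sigma=0$, then (5.3) gives $\|u_{n+1}\|\ge\alpha$ whenever $x_{n+1}\notin S$. But $\|u_{n+1}\|\le2\lambda_n\ell_n\to0$. So the sequence reaches $S$, and by (5.5) it is constant from then on.

If $\sigma=1$, then (5.6) gives (ii).

If $\sigma\ge2$, put $\gamma:=2^{\sigma-1}-1$. As long as $y_{n+1}>0$, (5.6) yields
$$
y_{n+1}^{-\gamma}-y_n^{-\gamma}\ge\frac{1-(1+cy_{n+1}^\gamma)^{-\gamma}}{y_{n+1}^\gamma}.
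$$
The right side is bounded below by a positive constant for $0<y_{n+1}\le y_0$. Hence $y_n=O(n^{-1/\gamma})$, which proves (iii). $\square$

The rate in (iii) is exact in the worst case over initial points.

**Theorem 5.3.** *In problem (5.1), let $C=M$ and $\sigma\ge2$. Run Algorithm IP with $\delta_n=0$ and $\lambda_n=\lambda$. There is a ball $B$ such that*
$$
c\,n^{-1/(2^\sigma-2)}\le\sup_{x_0\in B}d(x_n,S)\le c'\,n^{-1/(2^\sigma-2)}\qquad(n\ge1)
$$
*for some $c,c'>0$. If $\nu(M)\geq2$, there is such a problem on $M$ with $\sigma=\nu(M)$.*

*Proof.* Let $B$ be the unit ball about the point $p$ used for (5.2). The constants in the preceding proof are uniform for $x_0\in B$, which gives the upper bound.

The subgradient inequality gives $\lambda\ell_j^2\le f(x_j)-f(x_{j+1})$. By the Cauchy–Schwarz inequality,
$$
d(x_0,x_n)\le\sqrt{n(f(x_0)-f^*)/\lambda}.
$$
Take $x_0=x(t)$ from (3.7), with $t=\eta\,n^{-1/(2^\sigma-2)}$. If $\eta>0$ is small enough, independently of $n$, then $x_0\in B$ and $d(x_0,x_n)\le\frac12d(x_0,S)$. The lower bound follows.

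For the last assertion, minimize the maximum of the functions of Theorem 4.4 with $l=\nu(M)$. Since $f_1\ge0$, the optimal value is $0$, and (5.2) is the system constructed there. $\square$

For example, on a hyperbolic space the iterates in Theorem 5.2 always satisfy $d(x_n,\bar x)=O(n^{-1/2})$.

## 6. Examples

The first two examples exhibit extremal systems in coordinates. The third shows that Corollary 4.5 has no analogue on arbitrary Hadamard manifolds.

*Example 6.1.* On the Poincaré plane $\{(y_1,y_2):y_2>0\}$, consider the Busemann sums
$$
f_1=\ln\frac{y_1^2+y_2^2}{y_2}+\ln\frac1{y_2},\qquad f_2=\ln\frac{(y_1-1)^2+y_2^2}{2y_2}.
$$
The inequality $f_1\le0$ defines the geodesic $y_1=0$, and $f_2\le0$ defines a horoball tangent to it. So $S=\{(0,1)\}$.

At the point $(t^2,1+t)$, with $0<t<1$, we have $f_2\le0$ and $f_1\le t^4$. Its distance to $S$ has order $t$. The exponent $1/4$ is therefore attained.

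*Example 6.2.* On $\mathbb S^2_{++}$, where $\nu=3$, put $\zeta:=\frac12\ln\det X$ and
$$
\begin{aligned}
f_1&=\ln X_{11}+\ln X_{22}-2\zeta,\\
f_2&=\ln\big(\tfrac12(X_{11}+X_{22})-X_{12}\big)-\zeta,\\
f_3&=\zeta^2+\ln X_{22}-\zeta .
\end{aligned}
$$
These functions are quadratic-like, by Proposition 2.4 and because $\zeta$ is affine along geodesics. In the global coordinates
$$
X=e^{\zeta}\begin{pmatrix}e^{a}\sqrt{1+b^2}&b\\ b&e^{-a}\sqrt{1+b^2}\end{pmatrix},
$$
they become
$$
f_1=\ln(1+b^2),\qquad f_2=\ln\big(\sqrt{1+b^2}\cosh a-b\big),\qquad f_3=\zeta^2-a+\tfrac12\ln(1+b^2).
$$
So $S$ consists of the identity matrix. At $(\zeta,a,b)=(t,2t^2,4t^4)$, with $t>0$ small, we have $f_2,f_3<0$ and $f_1\le16t^8$. The exponent $1/8$ is attained.

*Example 6.3.* Let $h:\mathbb R\to\mathbb R$ be smooth, even, and convex. Assume that $h>1$ away from $0$ and that $h-1$ vanishes to infinite order at $0$. The metric $h(y)^2dx^2+dy^2$ on $\mathbb R^2$ is complete and has curvature $-h''/h\le0$. Put
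$$
\omega(y):=\int_0^{|y|}\sqrt{1-h(t)^{-2}}\,dt,\qquad b^\pm(x,y):=\mp x+\omega(y).
$$
The functions $b^\pm$ have gradients of unit length.

We check that they are Busemann functions. Let $(x_t,y_t)$ be the descending gradient line of $b^+$ from a point $z$. It is a minimizing ray, along which $y_t\to0$ and $x_t\to\infty$. Therefore
$$
d(z,(x_t,0))-x_t=t-x_t+o(1)=b^+(z)+o(1).
$$
So $b^+$ is the Busemann function of the positive $x$-axis. The same argument applies to $b^-$.

The system $b^+\le0$, $b^-\le0$ has the single solution $(0,0)$. At $(0,y)$, the distance to this solution is $|y|$, while the residual $\omega(y)$ tends to zero faster than every power of $|y|$. Hence these two horoballs admit no error bound with a positive exponent.
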